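# Transport Coefficients of the Andersen Thermostat at Small Collision Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the Andersen thermostat reproduces the transport coefficients of the underlying Hamiltonian system as its collision frequency tends to zero. The number of particles is arbitrary but fixed.

Our first result covers a class of real-analytic interactions that includes the periodic Lennard-Jones and repulsive Coulomb potentials, and it needs no ergodic hypothesis. The thermostatted coefficient has a finite limit throughout an open interval of temperatures if and only if the Hamiltonian Green-Kubo integral is Abel summable throughout that interval. The two values then agree. The proof rests on a new averaging lemma: at bounded energy, averaging over the velocity of one particle gives compactness in the variables of all the particles.

Our second result concerns hard spheres with a connected configuration space and any diameter outside a finite set. Assuming that the deterministic system diffuses normally, we prove that the thermostatted self-diffusion coefficient converges to the true one. We also exhibit ergodic thermostats with the same invariant measure that give a wrong limit.

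## 1 Introduction

### 1.1 The Andersen Process and Its Transport Coefficients

The Andersen thermostat [1] holds a molecular dynamics simulation at a prescribed temperature $1/\beta$. At the jump times of a Poisson process of rate $\nu$, one of the $N$ particles is chosen uniformly at random. Its velocity is redrawn from the Maxwellian density $g_\beta(u)\propto e^{-\beta|u|^2/2}$ on $\mathbb R^d$. We call these events *kicks*. Between kicks, the state $x=(q,v)$ follows the flow $\phi_t$ of

$$\dot q=v,\qquad \dot v=-\nabla\Phi(q) \tag{1.1}$$

on $\Gamma=\mathbb D\times\mathbb R^{dN}$, where $\mathbb D\subset\mathbb T^{dN}$ is open and connected. Both the flow and the kicks preserve the Gibbs measure $\pi=\pi_\beta\propto e^{-\beta H}dx$, with $H=\frac12|v|^2+\Phi$.

Let $U_tf=f\circ\phi_t$, and let $\mathcal L$ be the generator of this unitary group on $L^2(\pi)$. Let $\Pi_i$ be the Maxwellian average over $v_i$, and put $\Pi=\Pi_1\cdots\Pi_N$. The Andersen semigroup is

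$$P^\nu_t=e^{t(\mathcal L-\nu S)},\qquad S=I-\mathcal A,\qquad \mathcal A=\frac1N\sum_{i=1}^N\Pi_i .$$

We also consider the *massive* thermostat, which redraws all velocities at each kick and corresponds to $\mathcal A=\Pi$. The two thermostats coincide when $N=1$.

DEFINITION 1.1 A *current* is a real function $J$ in $L^2_0(\pi)$, the space of square-integrable functions of mean zero. We set

$$D_\nu(J)=\int_0^\infty\langle J,P_t^\nu J\rangle\,dt,\qquad K_\nu(J)=\int_0^\infty e^{-\nu t}\langle J,U_tJ\rangle\,dt .$$

Thus $D_\nu$ is the transport coefficient measured in a thermostatted simulation. The quantity $K_\nu$ involves only the Hamiltonian flow. Its limit as $\nu\to0$, when it exists, is the Abel sum of the Green-Kubo integral, that is, the true coefficient. The question is whether $D_\nu$ has the same limit.

### 1.2 Potential Systems and Billiards

DEFINITION 1.2 We speak of a *potential system* if $\Phi\in C^\infty(\mathbb D)$ has compact sublevel sets and

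$$|\nabla\Phi|\to\infty,\qquad |\nabla^2\Phi|/|\nabla\Phi|^2\to0\qquad\text{as }\Phi\to\infty. \tag{1.2}$$

Such a system is *nondegenerate analytic* if $\Phi$ is real-analytic and the following holds. For every $i$, every $q\in\mathbb D$, and all vectors $(a_j)_{j\ne i}$ that are not all zero, the function

$$z\mapsto\sum_{j\neq i}\nabla_i\nabla_j\Phi(q_1,\dots,q_i+z,\dots,q_N)\,a_j \tag{1.3}$$

does not vanish identically near $z=0$.

In words, every infinitesimal displacement of the other particles changes the force field felt by particle $i$. Proposition 2.6 verifies this for the standard singular pair potentials.

DEFINITION 1.3 We speak of a *billiard* if $\Phi=0$ and $\mathbb D$ is a component of the complement of a periodic, locally finite family of closed convex obstacles with smooth boundaries. Reflections are elastic. We require that the number of reflections on a trajectory of unit length be bounded.

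A periodic Lorentz gas with disjoint scatterers is a billiard, whatever its horizon.

A *hard-sphere system* consists of $N\ge2$ balls of diameter $\sigma<\frac12$ in $\mathbb T^d$, $d\ge2$. Its obstacles are the cylinders $\{r_k\le\sigma\}$, where the $r_k$ are the distances between pairs of centers and their periodic images. We always assume that the configuration space is connected, and that at no boundary point does a convex combination $\sum\lambda_k\nabla r_k$ of the active normals vanish. The corners are then nondegenerate in the sense of Burago, Ferleger, and Kononenko, whose theorem [8] gives the required bound on reflections.

The last assumption excludes only finitely many $\sigma$. Indeed, for each set of active indices, the offending triples $(q,\sigma,\lambda)$ form a semialgebraic set. Along any smooth path in this set, $\dot\sigma=\sum\lambda_k\nabla r_k\cdot\dot q=0$.

### 1.3 Outline of the Paper

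E and Li [13] proved that the Andersen process is ergodic. They also argued, from a separation of time scales, that it should give the correct diffusion coefficient as $\nu\to0$ whenever the Hamiltonian system is itself diffusive. Their supporting theorem concerns a single particle in a finite-horizon Lorentz gas.

Later mathematical work on the thermostat, such as [6, 18], deals mainly with the speed of equilibration. Its effect on transport has been examined numerically [2]; see [4] for a survey of methods for computing transport coefficients. Small-noise limits have been studied for Anosov flows with Brownian noise [12], and for weakly coupled chains at the lowest order in the coupling [3]. In extended systems such limits are predicted to be singular in some cases [19]. We know of no earlier theorem on the question of E and Li for interacting particles. We prove the following.

1. For nondegenerate analytic systems, $D_\nu$ has a finite limit on an open interval of temperatures if and only if $K_\nu$ has one, and the limits coincide (Theorem 4.3). No mixing or ergodicity of the flow is assumed.
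2. For these systems, a single kick asymptotically erases every observable of bounded energy and continuous spectrum. On such observables, $P_t^\nu-e^{-\nu t}U_t\to0$ in operator norm, uniformly in time (Theorem 3.3).
3. For hard-sphere systems, the self-diffusion coefficient converges to the true one, provided the rescaled deterministic displacement converges in law together with its second moment (Theorem 5.4).
4. For the massive thermostat, in every potential system and every billiard, $D_\nu=K_\nu+o(1+K_\nu)$ for all currents orthogonal to the conserved quantities (Theorem 4.2). This includes the Lorentz gas theorem of [13], whose original proof has a gap (Remark 4.6).

Separation of time scales alone does not imply these results. Proposition 4.7 gives ergodic thermostats whose limit is wrong by any prescribed factor in $(0,1)$. The obstruction is an echo, in which the motion after a kick partly retraces the motion before it. Section 2 excludes echoes in analytic systems by an averaging lemma, and Sections 3 and 4 draw the consequences. Section 5 excludes echoes for hard spheres by using the fact that kicks preserve the unstable cones.

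### 1.4 Notation and Elementary Facts

Throughout, $0<\nu\le1$, and the system is a potential system or a billiard. Unmarked norms and inner products are those of $L^2(\pi)$. Constants in $\lesssim$ may depend on the system, the thermostat, and $\beta$, but not on $\nu$. The space $\ker\mathcal L$ consists of the conserved quantities.

Covectors are written $\zeta=(\xi,\eta)$, dual to $(q,v)$, and $S^*\Gamma$ is the bundle of their directions. We use the microlocal defect measures of Tartar [23] and Gérard [14]. If $f_k\rightharpoonup0$ in $L^2_{\rm loc}(\Gamma)$, then along a subsequence there is a Radon measure $\mu\ge0$ on $S^*\Gamma$ such that

$$\int (Bf_k)f_k\,dx\to\int b\,d\mu$$

for every compactly supported pseudodifferential operator $B$ of order zero with principal symbol $b$. The following facts are standard.

LEMMA 1.4 *Let $f_k\rightharpoonup0$ have defect measure $\mu$.*

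(a) *If $\phi$ is a volume-preserving diffeomorphism with cotangent lift $\hat\phi$, then $f_k\circ\phi^{-1}$ has defect measure $\hat\phi_*\mu$.*

(b) *If $g_k\rightharpoonup0$ has a defect measure singular to $\mu$, then $\int\psi f_kg_k\,dx\to0$ for all $\psi\in C_c^\infty(\Gamma)$.*

(c) *If the $f_k$ do not depend on $v_i$, then $\mu$ is carried by $\{\eta_i=0\}$ and is the product of $dv_i$ with a measure in the other variables.*

(d) *If the $f_k$ are uniformly bounded, then the projection of $\mu$ to $\Gamma$ has a bounded density.*

Here (a) is the invariance of the principal symbol, and (b) follows by separating the two measures with a symbol. Part (c) follows from Plancherel's theorem. For (d), note that the projection of $\mu$ is the weak limit of $f_k^2\,dx$.

## 2 Velocity Averaging

### 2.1 Averaging over All Velocities

The first lemma prevents concentration near singularities and walls.

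LEMMA 2.1 *For every $\varepsilon>0$ there are a compact set $\mathbb K\subset\mathbb D$ and a set $\Omega\subset\Gamma$ such that:*

(i) *almost every trajectory spends time at most $\varepsilon$ in $\Omega$ during any unit time interval;*

(ii) *for $q\notin\mathbb K$, the Maxwellian probability that $(q,v)\notin\Omega$ is at most $\varepsilon$.*

PROOF: Choose $R$ so that $|v|>R$ has probability at most $\varepsilon/2$.

For a potential system take $\mathbb K=\{\Phi\le M\}$ and $\Omega=\{\Phi>M,\ |v|\le R\}$, so that (ii) holds. Let $0\le\theta\le1$ be smooth, equal to $1$ on $[0,R]$ and to $0$ beyond some $R'$, with $r|\theta'(r)|\le\varepsilon/2$. Put

$$b=-\nabla\Phi/|\nabla\Phi|^2,\qquad G=\theta(|v|)\,v\cdot b .$$

On a trajectory that meets $\Omega$ we have $\Phi>M-R'^2/2$ whenever $|v|\le R'$. By (1.2), $b$ and $\nabla b$ are $o(1)$ at those times as $M\to\infty$. Hence $G=o(1)$ and

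$$\dot G\ge\theta(|v|)-|v|\,|\theta'(|v|)|-o(1)\ge\mathbf 1_\Omega-\varepsilon/2-o(1).$$

Integration in time gives (i) for large $M$.

For a billiard let $\rho_k$ be the distance to the $k$th obstacle. Take $\mathbb K=\{q\in\mathbb D:\min_k\rho_k\ge\delta\}$ and

$$\Omega=\{|v|\le R,\ \text{and }\rho_k<\delta,\ |v\cdot\nabla\rho_k|\ge\kappa\text{ for some }k\}.$$

Then (ii) holds for small $\kappa$. On a straight piece of trajectory $\rho_k$ is convex in time, so each piece and each obstacle contribute time at most $2\delta/\kappa$. The numbers of pieces and of nearby obstacles are bounded. Thus (i) holds for small $\delta$. □

PROPOSITION 2.2 *If $f_k\rightharpoonup0$ in $L^2(\pi)$, then $\int_0^1\|\Pi U_tf_k\|^2dt\to0$.*

PROOF: The functions $F_k=U_tf_k$ are bounded in $L^2_{\rm loc}(\mathbb R\times\Gamma)$ and solve

$$\partial_tF_k-v\cdot\nabla_qF_k=-\nabla_v\cdot(F_k\nabla\Phi).$$

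By the classical averaging lemma [10, 15], $\int F_k\psi(v)\,dv$ is relatively compact in $L^2_{\rm loc}(\mathbb R\times\mathbb D)$ for every $\psi\in C_c^\infty$. Truncating the Maxwellian, we get $\Pi F_k\to0$ in $L^2([0,1]\times\mathbb K)$.

For $q\notin\mathbb K$, Lemma 2.1(ii) gives $(\Pi F_k)^2\le2\Pi(\mathbf 1_\Omega F_k^2)+2\varepsilon\Pi(F_k^2)$. By (i) and the invariance of $\pi$, the integral of the right side over $[0,1]\times\Gamma$ is at most $4\varepsilon\|f_k\|^2$. □

### 2.2 Averaging over One Velocity

In this subsection the system is nondegenerate analytic. The cotangent lift $\hat\phi_t$ of (1.1) is given by

$$\dot\eta=-\xi,\qquad\dot\xi=\nabla^2\Phi(q(t))\,\eta. \tag{2.1}$$

Fix $i$. Let $Z=\{\eta_i=0\}\subset S^*\Gamma$, and let $Z_\infty=\bigcap_t\hat\phi_tZ$. Only oscillations located in $Z$ can survive averaging over $v_i$.

LEMMA 2.3 *Fix $q$, $(v_j)_{j\neq i}$, and $\zeta\ne0$. The set of $v_i$ for which $(q,v,\zeta)\in Z_\infty$ has Lebesgue measure zero.*

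PROOF: This set is the common zero set of the analytic functions $v_i\mapsto\eta_i(t)$, $t\in\mathbb R$. If it is not null, it is all of $\mathbb R^d$. Suppose so. By (2.1), $\xi_i=\eta_i=0$, and

$$\sum_{j\ne i}\nabla_i\nabla_j\Phi(q(t))\,\eta_j(t)=0\qquad\text{for all }t\text{ and all }v_i. \tag{2.2}$$

Take $z$ small, $v_i=\lambda z$, and $t=1/\lambda$, and let $\lambda\to\infty$. Then

$$q(t)\to(q_1,\dots,q_i+z,\dots,q_N),\qquad \eta(t)=\eta-\xi/\lambda+O(\lambda^{-2}).$$

The limit of (2.2) says that (1.3) vanishes with $a_j=\eta_j$. Hence $\eta=0$. Multiplying (2.2) by $\lambda$ and passing to the limit again gives $\xi=0$, a contradiction. □

THEOREM 2.4 (One-Particle Averaging) *Let the system be nondegenerate analytic. If $f_k\rightharpoonup0$ in $L^2(\pi)$ and all $f_k$ vanish outside $\{H\le E\}$ for some $E<\infty$, then for every $i$,*

$$\int_0^1\|\Pi_iU_tf_k\|^2dt\to0 .$$

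PROOF: It suffices to argue along a subsequence on which $f_k$ has a defect measure $\mu$. This measure is finite, because $\{H\le E\}$ is compact. For every $t$, the sequence $U_tf_k$ has defect measure $\mu_t=(\hat\phi_{-t})_*\mu$.

An orbit of $\hat\phi_t$ that is not contained in $Z_\infty$ meets $Z$ at a discrete set of times, since $\eta_i(t)$ is analytic in $t$. By Fubini's theorem,

$$\mu_t(Z\setminus Z_\infty)=0\qquad\text{for almost every }t.$$

Fix such a $t$ and put $g_k=\Pi_iU_tf_k$. This sequence is weakly null and does not depend on $v_i$. By Lemma 1.4(c), Lemma 2.3, and Fubini's theorem, each of its defect measures is carried by $Z\setminus Z_\infty$. It is therefore singular to $\mu_t$. Since the $U_tf_k$ are supported in a fixed compact set, Lemma 1.4(b) gives

$$\|g_k\|^2=\langle U_tf_k,g_k\rangle\to0 .$$

Dominated convergence in $t$ completes the proof. □

The use of mutually singular defect measures to prove averaging lemmas is due to Gérard [14]. The additional point here is that the interaction, through (2.1), passes oscillations from every particle to particle $i$.

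COROLLARY 2.5 *In any potential system or billiard, let $w_k$ be bounded in $L^2(\pi)$ and orthogonal to $\ker\mathcal L$, with $\|\mathcal Lw_k\|\to0$. Then $w_k\rightharpoonup0$ and $\|\Pi w_k\|\to0$. If the system is nondegenerate analytic, then also $\|\Pi_i(\mathbf 1_{H\le E}w_k)\|\to0$ for all $i$ and $E$.*

PROOF: Every weak limit point lies in $\ker\mathcal L$ and is orthogonal to it, so it is zero. Moreover, $\|U_tw_k-w_k\|\le\|\mathcal Lw_k\|$ for $0\le t\le1$, and $\mathbf 1_{H\le E}$ commutes with $U_t$. Now apply Proposition 2.2 and Theorem 2.4. □

### 2.3 Pair Potentials

PROPOSITION 2.6 *Let $d\ge2$ and*

$$\Phi=\sum_{j<k}V_{jk}(q_j-q_k)+\sum_jW_j(q_j),$$

*where the $W_j$ are analytic on $\mathbb T^d$ and the $V_{jk}$ are analytic on $\mathbb T^d\setminus\{0\}$. Suppose that for some $s>0$ and $c_{jk}>0$,*

$$\nabla^l\big(V_{jk}(y)-c_{jk}|y|^{-s}\big)=o(|y|^{-s-l})\quad\text{as }y\to0,\qquad l=0,1,2 .$$

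*Then the system on $\mathbb D=\{q_j\ne q_k\text{ for }j\ne k\}$ is nondegenerate analytic.*

This includes the Lennard-Jones potential summed over periodic images ($d=2,3$ and $s=12$) and the Ewald potential for like charges ($d=3$ and $s=1$).

PROOF: The set $\mathbb D$ is connected. If $r=\min|q_j-q_k|$, then $\Phi\to\infty$ exactly when $r\to0$, and $|\nabla^2\Phi|\lesssim r^{-s-2}$. For (1.2) it is therefore enough to show that $|\nabla\Phi|\gtrsim r^{-s-1}$ for small $r$; compare [17].

Suppose that $r\to0$ and $r^{s+1}|\nabla\Phi|\to0$ along a sequence. Center at a particle of the closest pair and rescale by $r$. Along a subsequence, at least two particles converge to distinct points $y_j$, and the remaining ones escape to infinity. The $y_j$ form a critical point of $\sum c_{jk}|y_j-y_k|^{-s}$. This function is positive and homogeneous of degree $-s$, so Euler's identity gives a contradiction.

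Next suppose that (1.3) vanishes near $z=0$. By analytic continuation, it vanishes whenever $q_i+z$ differs from all the other $q_j$. Let $q_i+z$ approach $q_j$ along a unit direction $n$. The leading singular term is a nonzero multiple of $((s+2)nn^T-I)a_j$. This matrix is invertible, so $a_j=0$. □

## 3 The Andersen Semigroup for Small $\nu$

In the next two lemmas, $S$ may be any symmetric operator with

$$S\Pi=0,\qquad c_0(I-\Pi)\le S\le2I,\qquad c_0>0. \tag{3.1}$$

The Andersen operator satisfies this with $c_0=1/N$, because the $\Pi_i$ are commuting projections. Estimates of the following kind are well known [11, 16]. We include the short proofs in order to cover singular potentials and corners.

LEMMA 3.1 *For $f\in L_0^2(\pi)$ we have $\|f\|^2\lesssim\int_0^1\|(I-\Pi)U_tf\|^2dt$. Consequently, if $f$ is also in the domain of $\mathcal L$,*

$$\|f\|^2\lesssim\langle f,Sf\rangle+\|\mathcal Lf\|^2. \tag{3.2}$$

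PROOF: Otherwise there are $f_k\rightharpoonup f$ of norm $1$ for which the integral tends to $0$. By Proposition 2.2, $\Pi U_tf_k$ converges strongly on $[0,1]\times\Gamma$, and hence so does $U_tf_k$. Thus $\|f\|=1$, and $U_tf=h(t,q)$ does not depend on $v$. The equation $\partial_th=v\cdot\nabla_qh$ then holds for all $v$, so $h$ is constant. Since $f$ has mean zero, this is a contradiction. Inequality (3.2) follows from $\|U_tf-f\|\le t\|\mathcal Lf\|$. □

LEMMA 3.2 *On $L_0^2(\pi)$ we have $\|P_t^\nu\|\lesssim e^{-c\nu t}$, with $c>0$ independent of $\nu$. Hence $\|(\nu S-\mathcal L)^{-1}\|\lesssim1/\nu$ and $D_\nu(J)=\langle J,(\nu S-\mathcal L)^{-1}J\rangle$.*

PROOF: Let $f_t=P_t^\nu f$ and $\mathcal D=\int_0^1\langle f_t,Sf_t\rangle dt$, so that $\|f\|^2-\|f_1\|^2=2\nu\mathcal D$. Duhamel's formula gives $\|f_t-U_tf\|\le\nu\sqrt{2\mathcal D}$ for $t\le1$. Lemma 3.1 and (3.1) then give $\|f\|^2\lesssim\mathcal D$. Thus $\|f_1\|^2\le(1-c\nu)\|f\|^2$, and we iterate. □

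THEOREM 3.3 *Let the system be nondegenerate analytic, and let $E<\infty$. Let $\mathcal H_E$ be the space of $f\in L^2(\pi)$ that vanish outside $\{H\le E\}$ and whose spectral measure for $U_t$ has no atoms. Then the Andersen semigroup satisfies*

$$\lim_{\nu\to0}\ \sup_{t\ge0}\ \sup_{f\in\mathcal H_E,\ \|f\|\le1}\|P_t^\nu f-e^{-\nu t}U_tf\|=0 .$$

PROOF: Decomposing at the first kick gives

$$P_t^\nu-e^{-\nu t}U_t=\int_0^t\nu e^{-\nu s}P^\nu_{t-s}\mathcal AU_s\,ds .$$

Let $\mathcal K$ be the operator on $\mathcal H_E$ with quadratic form $\int_0^1\|\mathcal AU_sf\|^2ds$. For $\|f\|\le1$, Jensen's inequality gives

$$\|P_t^\nu f-e^{-\nu t}U_tf\|^2\le\int_0^\infty\nu e^{-\nu s}\|\mathcal AU_sf\|^2ds\le\nu+\int_0^\infty\nu e^{-\nu s}\langle U_sf,\mathcal KU_sf\rangle\,ds .$$

By Theorem 2.4, $\mathcal K$ is compact. We conclude as in the RAGE theorem [20]. By approximation, it suffices to treat $\mathcal K=\langle\cdot,\psi\rangle\psi$ with $\psi\in\mathcal H_E$. The last integral is then the quadratic form of an operator with squared Hilbert-Schmidt norm

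$$\int_0^\infty\!\!\int_0^\infty\nu^2e^{-\nu(s+s')}\langle\psi,U_{s-s'}\psi\rangle^2ds\,ds' .$$

This tends to $0$ by Wiener's theorem. □

Notice that the damping rate is the total frequency $\nu$, although each particle is kicked only at rate $\nu/N$.

## 4 Transport Coefficients

### 4.1 Comparison with the Green-Kubo Integral

For a current $J$, define

$$\mathcal R_\nu=\nu(\nu-\mathcal L)^{-1},\qquad w_\nu^\pm=\sqrt\nu\,(\nu\mp\mathcal L)^{-1}J=\sqrt\nu\int_0^\infty e^{-\nu t}U_{\pm t}J\,dt .$$

The functions $w_\nu^+$ and $w^-_\nu$ are the rescaled amounts transported in the future and in the past. By the spectral theorem,

$$\|w_\nu^\pm\|^2=K_\nu,\qquad\|\mathcal Lw_\nu^\pm\|\le\sqrt\nu\,\|J\|. \tag{4.1}$$

Also, $\nu K_\nu$ tends to the squared norm of the projection of $J$ on $\ker\mathcal L$. In particular, $J\perp\ker\mathcal L$ if $K_\nu$ stays bounded.

LEMMA 4.1 *For the Andersen or the massive thermostat, $\|\mathcal A\mathcal R_\nu\|\le1-c$ on $L_0^2(\pi)$, with $c>0$ independent of $\nu$. Moreover,*

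$$D_\nu-K_\nu=\sum_{k\ge0}\big\langle(\mathcal R_\nu^*\mathcal A)^kw_\nu^-,\ \mathcal Aw_\nu^+\big\rangle, \tag{4.2}$$

$$D_\nu\lesssim K_\nu\lesssim D_\nu+\nu\|J\|^2. \tag{4.3}$$

PROOF: Let $g=\mathcal R_\nu f$. Then $\|f\|^2=\|g\|^2+\nu^{-2}\|\mathcal Lg\|^2$. Since $0\le\mathcal A\le I$, we also have $\|\mathcal Ag\|^2\le\|g\|^2-\langle g,Sg\rangle$. By (3.2),

$$\|f\|^2-\|\mathcal Ag\|^2\ge\langle g,Sg\rangle+\nu^{-2}\|\mathcal Lg\|^2\gtrsim\|f\|^2 .$$

This proves the first claim. The series

$$(\nu S-\mathcal L)^{-1}=(\nu-\mathcal L)^{-1}\sum_{k\ge0}(\mathcal A\mathcal R_\nu)^k$$

now gives (4.2), and with (4.1) it gives $D_\nu\lesssim K_\nu$.

For the other bound, let $y=(\nu S-\mathcal L)^{-1}J$. Then $(\nu-\mathcal L)^{-1}J=y-\mathcal R_\nu\mathcal Ay$, so $K_\nu\le4\nu\|y\|^2$. Apply (3.2) to $y$, using $D_\nu=\nu\langle y,Sy\rangle$ and $\mathcal Ly=\nu Sy-J$. □

The $k$th term of (4.2) measures the correlation between past and future across $k+1$ kicks. These are the echoes mentioned in Section 1.3.

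THEOREM 4.2 *Let $J\perp\ker\mathcal L$. Then*

$$D_\nu(J)=K_\nu(J)+o\big(1+K_\nu(J)\big)\qquad\text{as }\nu\to0 \tag{4.4}$$

*in each of the following cases:*

(i) *the thermostat is massive, and the system is any potential system or billiard;*

(ii) *the thermostat is Andersen's, the system is nondegenerate analytic, and*

$$\lim_{E\to\infty}\limsup_{\nu\to0}\frac{K_\nu(\mathbf 1_{H>E}J)}{1+K_\nu(J)}=0. \tag{4.5}$$

PROOF: Put $w=w_\nu^+/\sqrt{1+K_\nu}$. By Lemma 4.1,

$$|D_\nu-K_\nu|\lesssim(1+K_\nu)\|\mathcal Aw\| .$$

By (4.1), Corollary 2.5 applies to $w$ along every sequence $\nu\to0$. This proves (i). In case (ii) it gives $\mathcal A(\mathbf 1_{H\le E}w)\to0$, while $\|\mathbf 1_{H>E}w\|^2$ is the quotient in (4.5). □

Condition (4.5) disappears when the temperature is allowed to vary. This gives our first main theorem.

THEOREM 4.3 *Consider the Andersen thermostat for a nondegenerate analytic system. Let $\mathcal I\subset(0,\infty)$ be an open interval, and let $J\in L_0^2(\pi_\beta)$ for every $\beta\in\mathcal I$. The following are equivalent:*

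(a) $\lim_{\nu\to0}K_\nu(J)$ *exists and is finite for every $\beta\in\mathcal I$;*

(b) $\lim_{\nu\to0}D_\nu(J)$ *exists and is finite for every $\beta\in\mathcal I$.*

*When they hold, the two limits are equal for every $\beta\in\mathcal I$.*

PROOF: We indicate the temperature by a superscript. By (4.3), either statement implies that $K_\nu^\beta$ stays bounded as $\nu\to0$, for each $\beta\in\mathcal I$. In particular $J\perp\ker\mathcal L$.

Fix $\beta$ and choose $\beta'<\beta$ in $\mathcal I$. The function $w_\nu^+$ does not depend on the temperature. Hence, with a constant depending on $\beta$ and $\beta'$,

$$K_\nu^\beta(\mathbf 1_{H>E}J)=\int_{H>E}(w_\nu^+)^2d\pi_\beta\lesssim e^{-(\beta-\beta')E}K_\nu^{\beta'}(J).$$

Thus (4.5) holds, and Theorem 4.2 gives $D_\nu^\beta-K_\nu^\beta\to0$. □

*Remark* 4.4. A conserved part of $J$ can be split off exactly. By (3.2), $S$ is coercive on $\ker\mathcal L\cap L_0^2$. So there is a unique $g$ in this space such that $J'=J-Sg$ is orthogonal to $\ker\mathcal L$. Since $(\nu S\mp\mathcal L)g=\nu Sg$,

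$$D_\nu(J)=\nu^{-1}\langle g,Sg\rangle+D_\nu(J').$$

The last term is $o(1/\nu)$ by (4.3). This extends the free-streaming example of [13].

### 4.2 The Lorentz Gas and a Counterexample

COROLLARY 4.5 *Consider one particle in a periodic Lorentz gas with disjoint smooth convex scatterers, in any dimension and with any horizon. Then (4.4) holds for every $J\perp\ker\mathcal L$. For planar disks with finite horizon, the Andersen diffusion matrix converges to the deterministic one.*

PROOF: For $N=1$ the Andersen thermostat is massive, so Theorem 4.2(i) applies. In the planar finite-horizon case, the velocity autocorrelation at unit speed is integrable [7, 9]. By scaling it is also integrable under $\pi$, so $K_\nu(e\cdot v)$ converges to the Green-Kubo integral for every vector $e$. □

*Remark* 4.6. The last statement is Theorem 5.2 of [13]. The proof there uses Lemma 5.1 of that paper, according to which a particle started at a fixed point with Maxwellian velocity has mean velocity zero at all later times. This is not so. Let the starting point tend to a scatterer with outward normal $n$, and then let $t\downarrow0$. The mean of $n\cdot v(t)$ tends to the Maxwellian mean of $|n\cdot v|$, which is positive. Corollary 4.5 shows that the theorem is nevertheless correct.

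Now let $\mathcal Ff(q,v)=f(q,-v)$ and $0\le p<1$. Consider the thermostat that, at each kick, reverses all velocities with probability $p$ and redraws them all otherwise. Its operator is

$$S_p=I-p\mathcal F-(1-p)\Pi .$$

It satisfies (3.1), so this thermostat preserves $\pi$ and is exponentially ergodic in $L^2(\pi)$.

PROPOSITION 4.7 *Let $J$ be odd in $v$, and suppose that $K_\nu(J)\to D<\infty$. Then the transport coefficient of this thermostat tends to $\sqrt{(1-p)/(1+p)}\,D$ as $\nu\to0$.*

PROOF: Put $B=I-p\mathcal F$ and $\lambda=\nu\sqrt{1-p^2}$. Since $\mathcal L$ exchanges odd and even functions,

$$u^\pm:=(\nu B\mp\mathcal L)^{-1}J=\big(\nu(1-p)\pm\mathcal L\big)(\lambda^2-\mathcal L^2)^{-1}J .$$

Therefore

$$\nu\langle u^\pm,Bu^\pm\rangle=\langle J,u^\pm\rangle=\sqrt{\tfrac{1-p}{1+p}}\;K_\lambda(J).$$

It follows that $\sqrt\nu\,u^\pm$ satisfy the hypotheses of Corollary 2.5, so $\sqrt\nu\,\Pi u^\pm\to0$. Applying the resolvent identity twice and using Lemma 3.2, we get

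$$\big|\langle J,(\nu S_p-\mathcal L)^{-1}J\rangle-\langle J,u^+\rangle\big|\lesssim\nu\|\Pi u^-\|\,\|\Pi u^+\|\to0 .\qquad\square$$

For the planar finite-horizon Lorentz gas $D>0$, so the limit is wrong for every $p>0$.

## 5 Self-Diffusion of Hard Spheres

We now consider a hard-sphere system with the Andersen thermostat. Let $\bar v$ be the mean velocity of the balls and let $e\in\mathbb R^d$ be a unit vector. Put

$$J=e\cdot(v_1-\bar v),\qquad X_T=\int_0^TU_tJ\,dt .$$

Thus $X_T$ is the deterministic displacement of the first ball relative to the center of mass.

Theorem 2.4 is not available here, since a ball in free flight does not feel the others. We show instead that the two factors in each term of (4.2) oscillate in disjoint sets of directions. The argument combines Hopf's use of stable and unstable directions with compensated compactness.

### 5.1 The Linearized Flow

Let $\mathcal V=\{(u,\dots,u):u\in\mathbb R^d\}$, $\mathcal N_x=\mathcal V+\mathbb Rv$, and $\mathcal E_x=\mathcal N_x^\perp$. We discard the null set where $v\in\mathcal V$. A trajectory segment is *regular* if its collisions occur one at a time, are not grazing, and do not occur at its endpoints.

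Along a regular segment, a Jacobi field $(\delta q,\delta v)$ satisfies $\delta\dot q=\delta v$ and $\delta\dot v=0$ in free flight. At a collision,

$$\delta q^+=O\,\delta q^-,\qquad\delta v^+=O\,\delta v^-+\Theta\,\delta q^+ .$$

Here $O$ is the orthogonal reflection taking $v^-$ to $v^+$, and it fixes $\mathcal V$. The matrix $\Theta$ is symmetric and nonnegative, and it vanishes on $\mathcal V+\mathbb Rv^+$; see [22]. We use the following standard consequences.

- The form $Q=\delta q\cdot\delta v=\frac12\frac d{dt}|\delta q|^2$ is nondecreasing, and $\dot Q=|\delta v|^2$ in free flight.
- The components of a Jacobi field in $\mathcal V$, in $\mathcal N\cap\mathcal V^\perp$, and in $\mathcal E$ are again Jacobi fields. Those with values in $\mathcal E$ are called *transversal*.
- A graph $\delta v=B\,\delta q$, with $B$ symmetric and nonnegative, is carried to another such graph by the monotone maps $B\mapsto B(I+tB)^{-1}$ and $B\mapsto OBO+\Theta$. After a free flight of duration $t$ we have $B\le1/t$.
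- On such a graph, the map $M$ from the initial to the final value of $\delta q$ satisfies $\|M^{-1}\|\le1$.

A velocity shift $(q,v)\mapsto(q,v+z)$ has the identity as its derivative. It therefore preserves $Q$ and all these graphs.

Let $B^{(j)}(x)$ be the matrix obtained at $x$ from $B=0$ at time $-j$. These matrices increase to a limit $B^u(x)$. It vanishes on $\mathcal N_x$ and is locally bounded on the open set $\Gamma$.

We use one deep result about hard spheres, Simányi's theorem of complete hyperbolicity [21]: for almost every $x$, no nonzero transversal Jacobi field has Lyapunov exponent zero.

LEMMA 5.1 *For almost every $x$, $\ker B^u(x)=\mathcal N_x$. Moreover, for every $\varepsilon>0$ there are an integer $p$ and a Lipschitz function $0\le h\le1$ with $\int h\,d\pi>1-\varepsilon$ that have the following property. If $h(x)>0$, then every transversal Jacobi field along the orbit of $x$ with $Q(-p)\ge0$ satisfies $|\delta q(-p)|\le\frac12|\delta q(0)|$.*

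PROOF: Take a nonzero transversal Jacobi field with $Q(0)\ge0$ along a typical orbit. If $Q$ vanished for all $t\ge0$, then $\delta v$ would vanish and $|\delta q|$ would be constant, contrary to hyperbolicity. Hence $|\delta q(t)|$ increases to infinity. By compactness of the unit sphere, $|\delta q(p)|>2|\delta q(0)|$ for all such fields once $p$ is large.

Let $\Omega_p$ be the set of $x$ whose past of duration $p$ is regular and for which the inequality of the lemma is strict for all nonzero fields. This set is open. By the preceding paragraph and the invariance of $\pi$, we have $\pi(\Omega_p)\to1$. Take $h$ with compact support in $\Omega_p$.

Finally, let $x\in\Omega_p$ and $a\in\mathcal E_x\cap\ker B^u(x)$. Then $B^{(p)}a=0$. The Jacobi field ending at $(a,0)$ has $Q=0$ on $[-p,0]$, so $|\delta q|$ is constant there. This forces $a=0$. □

### 5.2 Integration by Parts along a Kicked Past

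Fix an integer $k\ge0$, shifts $z_1,\dots,z_k\in\mathbb R^{dN}$, times $s_1,\dots,s_k\in[1,2)$, and a number $\gamma>0$.

A *history* of length $\ell$ is a sequence of maps $F_1,\dots,F_\ell$ of the following kind. Exactly $k$ of them are the maps $x\mapsto\phi_{-s_r}x+(0,z_r)$, and all the others equal $\phi_{-1}$. The first $m$ of them equal $\phi_{-1}$, where $m\ge\gamma\ell$. Put $x_0=x$ and $x_j=F_j(x_{j-1})$. Each map $x\mapsto x_j$ preserves Lebesgue measure. In this subsection, the index $j$ always refers to steps of the history.

Start from $B_\ell=0$ at $x_\ell$ and transport this graph forward in time. This gives a matrix $B_j$ at each $x_j$. Fix a unit vector $b\in\mathbb R^{dN}$, and let $a(x)$ be its projection on $\mathcal E_x$. Define

$$Y=(a,B_0a),\qquad Y^u=(a,B^ua),\qquad\delta x_j=(\delta q_j,\delta v_j)=\partial_Yx_j .$$

LEMMA 5.2 *Given $R,\varepsilon>0$, there is a constant $C$ with the following property. For every history there is a Lipschitz function $0\le\chi\le1$, compactly supported in the open set where the history is regular, such that:*

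(i) *the set $\{|v|\le R,\ \chi\ne1\}$ has Lebesgue measure at most $\varepsilon$;*

(ii) $\max_j|\delta x_j|+|\operatorname{div}Y|+|\partial_Y\chi|\le C$ *almost everywhere on the support of $\chi$;*

(iii) $\|\chi(Y-Y^u)\|_{L^2}\to0$ *as $\ell\to\infty$, uniformly over histories.*

PROOF: The constants $C,c>0$ below may change from line to line, but they do not depend on the history.

*Step 1: singularities.* If $|v|\le R+1$, then all velocities in the history are bounded by $R'=R+1+\sum|z_r|$. In $\overline\Gamma\cap\{|v|\le R'+1\}$, let $\mathcal S$ consist of the boundary points, the points with $v\in\mathcal V$, and the points whose past of duration $1$ or $s_r$ is not regular.

The number of collisions in one step is bounded, and each collision time solves a quadratic equation. Hence, in a fundamental cell, $\mathcal S$ is a closed semialgebraic null set. Off $\mathcal S$, each of the finitely many possible steps $F$ is smooth and semialgebraic. Put $\Lambda=1+1/\operatorname{dist}(\cdot,\mathcal S)$. The volume bound for tubes [24] and the Łojasiewicz inequality [5, §2.6] give, for some $\alpha$,

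$$\operatorname{Leb}\{\Lambda>t\}\le C/t,\qquad|DF|+|D^2F|\le C\Lambda^\alpha. \tag{5.1}$$

Since $DF$ is symplectic, $(DF)^{-1}$ and its derivative obey the same bound. Also $\|B_j\|\le C\Lambda(x_j)$, because for $j<\ell$ the free flight ending at $x_j$ lasts at least $c/\Lambda(x_j)$.

*Step 2: the cutoff.* Take $h$ and $p$ from Lemma 5.1 with a small parameter $\varepsilon'$, and put

$$\Xi(x)=\max\Big\{\max_{j\le\ell}\frac{\Lambda(x_j)}{(1+j)^2},\ \ \max_{j\le m}\Big(\frac j2-\sum_{i<j}h(x_i)\Big)\Big\}.$$

We set $\Xi=\infty$ if some $x_j$ lies in $\mathcal S$. Let $\theta(t)=\min\{1,(1-t)_+\}$ and

$$\chi=\theta(\Xi-A)\,\theta(|v|-R).$$

This function is Lipschitz and has compact support in the regular set.

By (5.1), the first inner maximum exceeds $A$ on a set of measure at most $C/A$. The Birkhoff average of $h$ under $\phi_{-1}$ exceeds $\frac12$ outside a set of $\pi$-measure at most $2\varepsilon'$. Wherever it does, the second inner maximum is bounded independently of $m$. Choosing $\varepsilon'$ small and then $A$ large gives (i).

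From now on $x$ lies in the support of $\chi$. In particular, $\Lambda(x_j)\le C(1+j)^2$.

*Step 3: backward contraction.* The Jacobi field ending at $Y(x)$ has $Q\ge0$ throughout the history, and it has no component in $\mathcal V$. On the time interval $[-m,0]$ there are no shifts. There its component along $\mathcal N\cap\mathcal V^\perp$ has the scalar form $(\lambda t,\lambda)$, because $a\in\mathcal E_x$. Its transversal part therefore satisfies

$$Q^\perp(t)=Q(t)+\lambda^2|t|\ge\lambda^2|t|. \tag{5.2}$$

So $|\delta q^\perp_i|$ is nonincreasing in $i$, and Lemma 5.1 gives $|\delta q^\perp_{i+p}|\le2^{-h(x_i)}|\delta q_i^\perp|$ for $i+p\le m$. Iterating along the best residue class modulo $p$, we get

$$|\delta q_j^\perp|\le2^{-\frac1p\sum_{i\le j-p}h(x_i)}\le Ce^{-cj},\qquad j\le m .$$

By (5.2) and the monotonicity of $Q^\perp$,

$$\lambda^2m\le Q^\perp(-m)\le\tfrac12|\delta q_{m-1}^\perp|^2 .$$

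Hence $|\lambda|m\le Ce^{-cm}$, and so $|\delta q_j|\le Ce^{-cj}$ for $j\le m$. For $j>m$ we use $|\delta q_j|\le|\delta q_m|$ and $m\ge\gamma j$. Since $\delta v_j=B_j\delta q_j$, we conclude that

$$|\delta x_j|\le Ce^{-cj},\qquad0\le j\le\ell. \tag{5.3}$$

It follows that $|\partial_Y\Xi|\le\sum_j(\Lambda(x_j)^2+\operatorname{Lip}h)|\delta x_j|\le C$. This bounds $\partial_Y\chi$.

*Step 4: the divergence.* Write $(DF_j)^{-1}$ in blocks $T_{11},T_{12},T_{21},T_{22}$. Then

$$M_j=T_{11}+T_{12}B_j,\qquad B_{j-1}=(T_{21}+T_{22}B_j)M_j^{-1},\qquad\|M_j^{-1}\|\le1 .$$

Symplecticity gives $T_{22}-B_{j-1}T_{12}=M_j^{-T}$. Differentiating along $Y$, we obtain

$$\partial_YB_{j-1}=M_j^{-T}(\partial_YB_j)M_j^{-1}+O(e^{-cj}).$$

The error consists of the terms that contain derivatives of the blocks. By (5.1), each is at most a power of $1+j$ times $|\delta x_{j-1}|$, and we have used (5.3). Since $B_\ell=0$, summation gives $\|\partial_YB_j\|\le Ce^{-cj}$. Therefore

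$$\big|\partial_Y\log|\det M_j|\big|=\big|\operatorname{tr}(M_j^{-1}\partial_YM_j)\big|\le Ce^{-cj}.$$

Write $x_\ell=(q',v')$ and $M=M_1\cdots M_\ell=\partial q/\partial q'$. Then $(q,v')$ are local coordinates. In these coordinates $Y=a\cdot\partial_q$, and Lebesgue measure is $|\det M|^{-1}dq\,dv'$. Hence

$$\operatorname{div}Y=\operatorname{tr}\big((\partial_va)B_0\big)-\sum_j\partial_Y\log|\det M_j| .$$

As $|\partial_va|\le C\Lambda(x)$, this is bounded. Part (ii) is proved.

*Step 5: the limit field.* Conservation of the symplectic form on $[-m,0]$ gives

$$(B_0-B^{(m)})a=\tilde M^{-T}\delta v_m,$$

where $\tilde M$ is the position map of the graph $B^{(m)}$. By (5.3), this is $O(e^{-cm})$. Moreover, $B^{(m)}\to B^u$ almost everywhere, and boundedly on $\{\Lambda\le A+1\}$. Since $m\ge\gamma\ell$, part (iii) follows. □

### 5.3 Absence of Echoes

Let $\tau$ denote truncation of a real number to a fixed interval $[-A_0,A_0]$.

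LEMMA 5.3 *Assume that $K_\nu$ is bounded. Fix $k\ge0$, and let $G_\nu=(\mathcal R_\nu^*\mathcal A)^k\tau(w_\nu^-)$. Suppose that along a sequence $\nu\to0$ we have $G_\nu\rightharpoonup G$, and that $G_\nu-G$ has defect measure $\mu$. Then $\xi=-B^u(x)\eta$ holds $\mu$-almost everywhere.*

PROOF: Consider uniformly bounded sequences of vector fields $W_\nu$ supported in a fixed compact subset of $\Gamma$. Using the Fourier transform on $\mathbb T^{dN}\times\mathbb R^{dN}$, define

$$[W_\nu]=\lim_{L\to\infty}\limsup_{\nu\to0}\big\|\mathbf 1_{\{|D|>L\}}\operatorname{div}W_\nu\big\|_{H^{-1}} .$$

This seminorm is at most $\limsup\|W_\nu\|_{L^2}$, and it vanishes if $\operatorname{div}W_\nu$ is bounded in $L^2$. By Fatou's lemma it is subadditive under integration of uniformly bounded families over a finite measure space.

For a bounded, measurable, compactly supported field $W$, we have

$$[G_\nu W]^2=\int|\zeta\cdot W(x)|^2d\mu. \tag{5.4}$$

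For smooth $W$ this follows from the definition of $\mu$. The general case follows because both sides are continuous in $W\in L^2$, by the boundedness of $G_\nu$ and Lemma 1.4(d).

Let $\psi\in C_c^\infty(\Gamma)$. We claim that $[\psi G_\nu Y^u]=0$. To see this, we write each kick as a random shift:

$$\Pi_if(q,v)=\int f(q,v+z)\,g_\beta(v_i+z)\,dz,\qquad\mathcal R_\nu^*=\int_0^\infty\nu e^{-\nu T}U_{-T}\,dT, \tag{5.5}$$

where $z$ ranges over the $i$th velocity slot.

Now make three truncations. Restrict each shift to $|z|\le1/\delta$, and each time to $\delta\le\nu T\le1/\delta$. With $n=\lceil1/(\delta\nu)\rceil$, replace $w_\nu^-$ by

$$\tilde w=\sqrt\nu\int_0^ne^{-\nu t}U_{-t}J\,dt=w_\nu^--e^{-\nu n}U_{-n}w_\nu^- .$$

The truncated operators are contractions on $L^\infty$ and on $L^2(\pi)$. As $\delta\to0$ they approach the original ones as maps from $L^\infty$ to $L^2(\pi)$, uniformly in $\nu$. Also $\|\tilde w-w_\nu^-\|\le e^{-1/\delta}\sqrt{K_\nu}$. It therefore suffices to prove the claim for fixed $\delta$.

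Write the flight times as $T_r=n_r+s_r$, with $n_r$ an integer and $s_r\in[1,2)$. The truncated $G_\nu$ is an integral over the parameters $(i_r,z_r,s_r)_{r\le k}$, which range over a fixed finite measure space. The integrand is a sum over $(n_r)$, with nonnegative weights of total at most $1$, of the functions

$$\tilde G(x)=\tau\big(\tilde w(y_k)\big)\prod_{r=1}^kg_\beta\big(v_{i_r}(y_r)\big),\qquad y_0=x,\quad y_r=\phi_{-T_r}y_{r-1}+(0,z_r).$$

Fix the parameters. The $k$ flights, followed by the $n$ unit steps in $\tilde w$, form a history. For small $\nu$, its constant $\gamma$ depends only on $k$ and $\delta$, and its length tends to infinity. Take $\chi$ from Lemma 5.2, with $R$ so large that $|v|\le R$ on the support of $\psi$.

Along a trajectory, $J$ is the time derivative of a linear function of the lifted positions. An integration by parts in $t$ therefore gives

$$|\partial_Y\tilde w(y_k)|\le2\sqrt\nu\,\sup_t|\delta q(t)|\le2\sqrt\nu .$$

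The derivatives of the Maxwellian factors along $Y$ are bounded by Lemma 5.2(ii). Thus the Lipschitz field $\psi\tilde G\chi Y$ has bounded divergence, uniformly in $\nu$ and $(n_r)$. By Lemma 5.2(i) and (iii), its $L^2$ distance from $\psi\tilde GY^u$ is at most $C_\psi\sqrt\varepsilon+o(1)$, with $C_\psi$ independent of $\varepsilon$. Sum over $(n_r)$, let $\varepsilon\to0$, and integrate over the parameters. This proves the claim.

Letting $b$ run over a basis, we deduce from (5.4) that $\xi+B^u\eta\perp\mathcal E_x$ for $\mu$-almost every point.

It remains to treat the directions in $\mathcal N_x$. The function $G_\nu$ is invariant under translations of $q$ along $\mathcal V$. Also, $v\cdot\nabla_qG_\nu=\mathcal LG_\nu$ is bounded in $L^2(\pi)$. For $k\ge1$ this follows from $\|\mathcal L\mathcal R_\nu^*\|\le\nu$, and for $k=0$ from (4.1), since $\tau$ is $1$-Lipschitz. By (5.4), $\xi\perp\mathcal N_x$. As $B^u\eta\perp\mathcal N_x$ as well, the lemma follows. □

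We can now prove our second main theorem.

THEOREM 5.4 *Consider a hard-sphere system as in Section 1.2, with the Andersen thermostat. If the family $\{X_T^2/T:T\ge1\}$ is uniformly integrable under $\pi$, then*

$$D_\nu(J)-K_\nu(J)\to0\qquad\text{as }\nu\to0 .$$

*In particular, suppose that $X_T/\sqrt T$ converges in law to a variable with finite second moment $2D$, and that $\|X_T\|^2/T\to2D$. Then $D_\nu(J)\to D$.*

PROOF: Integration by parts gives

$$w_\nu^+=\int_0^\infty\nu e^{-\nu T}\sqrt{\nu T}\,\frac{X_T}{\sqrt T}\,dT,\qquad K_\nu=\frac{\nu^2}2\int_0^\infty e^{-\nu T}\|X_T\|^2dT. \tag{5.6}$$

Also $|X_T|\le T|v|$. The hypotheses of the second statement therefore imply uniform integrability and $K_\nu\to D$. So it is enough to prove the first statement.

Given $\varepsilon>0$, choose $A_0$ so that every $X_T/\sqrt T$ is within $\varepsilon$ in $L^2(\pi)$ of a function bounded by $A_0$. By (5.6) and the time reversal identity $w_\nu^+=-\mathcal Fw_\nu^-$,

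$$\|w_\nu^\pm-\tau(w_\nu^\pm)\|\le\varepsilon\qquad\text{for all }\nu. \tag{5.7}$$

In particular $K_\nu$ is bounded, and $w_\nu^+\rightharpoonup0$ by Corollary 2.5.

Fix $k$. Let $G_\nu$ be as in Lemma 5.3, and let $f_\nu=\tau(w_\nu^+)$. Pass to a subsequence along which $G_\nu\rightharpoonup G$ and $f_\nu\rightharpoonup f$, and along which both differences have defect measures. By (5.7), $\|f\|\le\varepsilon$.

We have $f_\nu=-\mathcal F\tau(w_\nu^-)$, and $f_\nu$ is unchanged when an element of $\mathcal V$ is added to $v$. Fix a shift $z\neq0$ in the $i$th slot. By Lemma 5.3 with $k=0$, the defect measure of $(f_\nu-f)(q,v+z)$ is carried by the set

$$\{\xi=B^u(q,-v-z)\,\eta,\quad\eta\perp\mathcal V\}.$$

The defect measure of $G_\nu-G$ is carried by $\{\xi=-B^u(q,v)\,\eta\}$.

Both matrices are nonnegative. At a point common to the two sets, $\eta$ therefore lies in the kernel of each. By Lemma 5.1, for almost every $(q,v)$ the two kernels intersect in

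$$(\mathcal V+\mathbb Rv)\cap(\mathcal V+\mathbb R(v+z))=\mathcal V,$$

because $z\notin\mathcal V$ and $\dim\mathcal V^\perp\ge2$. This forces $\eta=0$ and $\xi=0$, which is impossible on $S^*\Gamma$. By Lemma 1.4(d), the two defect measures are mutually singular.

All the functions involved are bounded. Lemma 1.4(b), formula (5.5), and dominated convergence in $z$ now give

$$\langle G_\nu,\mathcal Af_\nu\rangle\to\langle G,\mathcal Af\rangle .$$

Together with (5.7), this shows that every limit point of the $k$th term of (4.2) is at most $3\varepsilon\sup_\nu\sqrt{K_\nu}$ in absolute value. Since $\varepsilon$ is arbitrary, each term tends to $0$. By Lemma 4.1, the series is dominated by a geometric series, so its sum tends to $0$. □

## 6 Concluding Remarks

We have justified the use of the Andersen thermostat for transport at small collision frequency in two settings: nondegenerate analytic interactions, and self-diffusion of normally diffusing hard spheres. In the first, the interaction spreads the effect of one kick to all the particles. In the second, the kicks preserve the cones that distinguish the past from the future. Proposition 4.7 shows that some such property of the kicks is needed.

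We have not proved that the Hamiltonian coefficient exists. For three or more hard spheres this is, to our knowledge, open. For smooth potentials it can fail, since invariant tori may carry a current. Remark 4.4 gives the resulting divergence of $D_\nu$.

Our arguments use compactness at fixed $N$. They give no rate of convergence, and they do not address the limit $N\to\infty$ at a fixed frequency per particle. For potentials truncated at a finite range, we obtain the exact asymptotics (4.4) for the massive thermostat, but only the two-sided bound (4.3) for single-particle kicks.
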